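\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\textup{\textsc{Reg}}}

\title{Online Convex Optimization with Noisy Probes:\\ A Short Proof by Restarting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Online Convex Optimization over a convex body in $\R^d$, with losses in $[0,1]$, when the learner may compare two points before playing in at most $k$ of the $T$ rounds. Each comparison is wrong with an unknown probability $\delta\in[0,1]$. \citet{DGLR26} showed that the expected regret can be made
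\[
O\!\left(\min\left\{\sqrt{dT\ln T},\ \frac{dT\ln T}{k|1-2\delta|}\right\}\right),
\]
by combining second-order regret bounds for two nested learners. We give a short, elementary proof of this guarantee with a single learner. It runs exponential weights at a fixed rate; whenever its regret crosses a threshold, it restarts, halves the rate, and switches between following and inverting the probes. The analysis rests on a two-sample identity, a volume estimate and Markov's inequality. The same argument shows that the bound holds with high probability and against adaptive adversaries.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Online Convex Optimization (OCO), a learner picks points $x_1,\dots,x_T$ in a convex set $K\subset\R^d$, and sees the convex loss $f_t$ only after committing to $x_t$. It aims to keep small the \emph{regret}
\[
\Reg_T=\sum_{t=1}^T f_t(x_t)-\inf_{x\in K}\sum_{t=1}^T f_t(x),
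\]
which in the worst case grows as $\sqrt T$. A little advance information changes this rate. \citet{BGIKM23} obtain regret independent of $T$ from one comparison of two points per round. \citet{Russo24} obtain regret $O(\min\{\sqrt{T\ln d},\,T\ln d/k\})$ with $d$ experts from $k$ queries that name the best expert of the round. \citet{DGLR26} extend both settings to $k$ noisy comparisons and arbitrary bounded convex losses.

Their proof keeps track of the variance of the losses under the learner's distribution. The variance tunes the learning rate, bounds the regret without probes, measures the gain from a probe, and controls the regret of a second learner that decides whether probes should be trusted. This suggests a question:
\begin{center}
\emph{Can one adapt to unknown probe noise without second-order regret bounds?}
\end{center}
We show that one can, with a considerably shorter argument. We first recall the model and then describe the proof.

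\subsection{Our Model}\label{sec:model}

We work in the model of \citet{DGLR26}. The domain $K\subset\R^d$ is convex and compact with non-empty interior, and $\mu$ is the uniform probability measure on it. The learner knows the horizon $T\ge2$ and a probe budget $k\le T$. It does not know the noise level $\delta\in[0,1]$.

\begin{definition}[Noisy pairwise probe]
A \emph{$\delta$-noisy probe} of $y,y'\in K$ in round $t$ returns the point with the smaller value of $f_t$ with probability $1-\delta$, and the other point with probability $\delta$. The noise is drawn afresh for each probe, and a fair coin settles ties.
\end{definition}

\paragraph{Protocol.} Round $t$ proceeds as follows.
\begin{enumerate}
\item The adversary fixes a hidden convex loss $f_t:K\to[0,1]$.
\item If it has made fewer than $k$ probes, the learner may probe a pair of its choice.
\item The learner plays $x_t\in K$, pays $f_t(x_t)$, and then sees all of $f_t$.
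\end{enumerate}
The loss $f_t$ may depend on everything that happened before round $t$, which includes the oblivious adversary of \citet{DGLR26} as a special case. We write $\E_t$ for expectation given this history and $f_t$. We let $z_+=\max\{z,0\}$, and read division by zero as $+\infty$.

\subsection{Our Results and Technical Challenges}

\paragraph{Regret guarantees.}
We reprove the main result of \citet[Theorem 3.1]{DGLR26}: a learner that makes at most $k$ probes and does not know $\delta$ can achieve
\begin{equation}\label{eq:main}
\E[\Reg_T]\le O\!\left(\min\left\{\sqrt{dT\ln T},\ \frac{dT\ln T}{k|1-2\delta|}\right\}\right).
\end{equation}
Theorem~\ref{thm:main} also gives this bound with probability at least $1-2T^{-d}$. Their bound for experts, with $\ln d$ in place of $d\ln T$, follows from the same two lemmas (Theorem~\ref{thm:experts}).

\paragraph{Our approach.}
Give each point $x$ the weight $(1+\eps)^{R(x)}$, where $R(x)$ is the \emph{realized} regret against $x$, and draw two points according to these weights. Suppose we play the better one with probability $(1+a)/2$. Then the total weight is a supermartingale as soon as $\eps\le a$, so the regret is unlikely to exceed $O(d\ln T/\eps)$. Probing at random times yields an advantage $a$ of order $k|1-2\delta|/T$, provided that we follow the probes when $\delta\le1/2$ and invert them otherwise.

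\paragraph{Unknown noise.}
Two things are unknown: how small $\eps$ must be, and whether to follow or invert. Under full feedback the learner sees its own regret, so it can keep a guess until that guess visibly fails. We try
\[
(\text{follow},1),\quad(\text{invert},\tfrac12),\quad(\text{follow},\tfrac14),\quad(\text{invert},\tfrac18),\quad\dots
\]
The costs of the guesses grow geometrically, so the first correct guess pays for all earlier ones. Nothing has to be proved about how a wrong guess behaves.

\subsection{On the Choice of Algorithm}

The simplification comes from changing the learner that attains \eqref{eq:main}. The proof of \citet{DGLR26}, the only earlier one we know, uses a Bernstein bound, a telescoping argument for variance-dependent learning rates, a change of measure, the second-order regret theorem for AdaHedge, a comparison between the variances of its two learners, and a maximization over the total variance. None of these appears in Section~\ref{sec:main}, which is self-contained.

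Their theorem is phrased for their own algorithm. To cover that wording too, Appendix~\ref{app:original} proves \eqref{eq:main} for it. The appendix is a condensed form of their argument, and our proof does not depend on it.

\section{Related Work}\label{sec:related}

Playing the better of two independent samples is due to \citet{BGIKM23}. Their reverse prophet inequalities show that doing so with probability proportional to the learning rate cancels the stability term in the expected regret. They also suggest doubling a guess for the number of wrong hints. From \citet{DGLR26} we take the use of such pairs with continuous exponential weights, the two options of following and inverting, and the expression of the gain as a mean absolute difference. Probing by independent coins under a hard cap appears in \citet{Russo24}, as does the noiseless analogue of our target learning rate.

Lemma~\ref{lem:step} is a statement of mixability type \citep{Vovk98}, in the exponential-moment form of the central condition \citep{vEGMRW15}. \citet{NZ20} use mixability in a similar way to profit from abstention. The volume estimate in Lemma~\ref{lem:growth} is standard \citep{BK99,HAK07}, and \citet{DGLR26} use it as well.

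The closest precedent for our restart rule is the first version of AdaHedge \citep{vEGKR11}, which restarts with a geometrically smaller rate when its cumulative mixability gap exhausts a budget. We monitor the realized regret instead, since it reflects the effect of the probes. Discarding a learner that violates its presumed regret bound is familiar from model selection \citep{PDGB20}. Doubling a scale while alternating a direction is the classical strategy for searching on a line \citep{BN70,BCR93}. Our contribution is to see that this search, together with Lemma~\ref{lem:step}, replaces both adaptive learners of the original proof.

\section{Main Algorithm and Regret Guarantees}\label{sec:main}

Algorithm~\ref{alg:main} stores a rate $\eps$, a sign $s$, and the regret $R(x)$ against each point $x$ since the last restart. By construction it never makes more than $k$ probes.

\begin{algorithm}[ht]
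\DontPrintSemicolon
\caption{Exponential Weights with Alternating Restarts}\label{alg:main}
\KwIn{Domain $K$ with uniform measure $\mu$, horizon $T$, budget $k$, parameter $\Lambda\ge1$}
Set $\rho=k/(4T)$, $\eps=1$, $s=+1$ and $R\equiv0$\;
\For{$t=1,\dots,T$}{
  Draw $y_t,y_t'$ independently from $p_t(dx)\propto(1+\eps)^{R(x)}\mu(dx)$\;
  Toss an independent coin that shows heads with probability $\rho$\;
  \eIf{the coin shows heads and a probe remains}{
    Probe $y_t,y_t'$; let $x_t$ be the returned point if $s=+1$, and the other point if $s=-1$\;
  }{
    Let $x_t=y_t$\;
  }
  Play $x_t$, observe $f_t$, and set $R(x)\leftarrow R(x)+f_t(x_t)-f_t(x)$ for all $x\in K$\;
  \If{$\sup_{x\in K}R(x)>7\Lambda/\eps$}{
    Restart: set $R\equiv0$, $\eps\leftarrow\eps/2$ and $s\leftarrow-s$\;
  }
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\Lambda\ge\max\{1,d\ln T\}$. For every $\delta\in[0,1]$ and every adversary choosing convex losses $f_t:K\to[0,1]$, Algorithm~\ref{alg:main} satisfies, with probability at least $1-2e^{-\Lambda}$,
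\[
\Reg_T\le64B,\qquad\text{where}\quad B=\min\left\{\sqrt{\Lambda T},\ \frac{4\Lambda T}{k|1-2\delta|}\right\}.
\]
Moreover $\E[\Reg_T]\le64B+2$, which gives \eqref{eq:main} for $\Lambda=\max\{1,d\ln T\}$.
\end{theorem}

The restarts cut the rounds into \emph{phases} $j=0,1,\dots$, and phase $j$ uses $\eps=2^{-j}$ and $s=(-1)^j$. A round raises $R$ by at most $1$, so the regret within phase $j$ is at most $7\Lambda2^j+1\le8\Lambda2^j$. Summing over the phases,
\begin{equation}\label{eq:phases}
\Reg_T\le16\Lambda\,2^{j}\qquad\text{whenever there are at most $j$ restarts.}
\end{equation}
It remains to bound the number of restarts. For this we follow the \emph{total weight} $\int(1+\eps)^{R}\,d\mu$. It equals $1$ at the start of each phase, and the update in round $t$ multiplies it by
\[
G_t=\int_K(1+\eps)^{f_t(x_t)-f_t(x)}\,p_t(dx).
\]

\subsection{Weight growth during a phase}

A restart can happen only when the total weight is large. This is our only use of convexity.

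\begin{lemma}\label{lem:growth}
If a phase ends with a restart, the product of $G_t$ over its rounds is at least $e^{2\Lambda}$.
\end{lemma}
\begin{proof}
The product is the total weight just before the restart, when some $x^\star$ has $R(x^\star)>7\Lambda/\eps$. The set $S=(1-\frac1T)x^\star+\frac1TK\subseteq K$ has $\mu(S)=T^{-d}\ge e^{-\Lambda}$. For $x\in S$, convexity gives $f_t(x)\le f_t(x^\star)+\frac1T$ for all $t$, so $R(x)\ge R(x^\star)-1\ge6\Lambda/\eps$. Since $1+\eps\ge e^{\eps/2}$ on $[0,1]$, the total weight is at least $e^{-\Lambda}e^{3\Lambda}$.
\end{proof}

\subsection{Weight growth during a round}

Define the \emph{advantage} in round $t$ as $a_t=s\rho(1-2\delta)$ if a probe remains at the start of the round, and $a_t=0$ otherwise.

\begin{lemma}\label{lem:step}
In every round, $\E_t[G_t]\le1+\eps(\eps-a_t)_+$.
\end{lemma}
\begin{proof}
Let $u=(1+\eps)^{f_t}$, so that $U=u(y_t)$ and $U'=u(y_t')$ are conditionally i.i.d.\ in $[1,1+\eps]$. Put $h=\E_t[1/U]$ and $\Delta=\frac12\E_t|U-U'|$, and note that $G_t=h\,u(x_t)$. The smaller of $U,U'$ has mean $\E_t[U]-\Delta$, and the larger has mean $\E_t[U]+\Delta$. Averaging over the coin and the noise,
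\[
\E_t[u(x_t)]=\E_t[U]-a_t\Delta.
\]
Next, $|1/U'-1/U|\le\eps/(1+\eps)\le\eps h$, so independence gives
\[
h\,\E_t[U]=1+\tfrac12\,\E_t\!\left[(U-U')\left(\frac1{U'}-\frac1U\right)\right]\le1+\eps h\Delta.
\]
Hence $\E_t[G_t]\le1+(\eps-a_t)h\Delta$, and the claim follows from $0\le h\Delta\le\eps$.
\end{proof}

\subsection{Proving the regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\Lambda\le T$, since otherwise $B\ge T\ge\Reg_T$. Let
\[
\eps^\star=\Lambda/B=\max\left\{\sqrt{\Lambda/T},\ \rho|1-2\delta|\right\}\le1.
\]
Two consecutive integers $j\ge0$ satisfy $\eps^\star/4<2^{-j}\le\eps^\star$. Let $J$ be one of them with $(-1)^J(1-2\delta)\ge0$. By \eqref{eq:phases}, we have $\Reg_T\le64B$ unless phase $J$ ends with a restart.

Call a round \emph{safe} if $\eps(\eps-a_t)_+\le\Lambda/T$, and let $M$ be the product of $G_t$ over the safe rounds of phase $J$ (an empty product is $1$). Whether a round enters this product is determined before it begins. Lemma~\ref{lem:step}, the tower rule and Markov's inequality therefore give
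\[
\E[M]\le(1+\Lambda/T)^T\le e^{\Lambda}\qquad\text{and}\qquad\Prob[M\ge e^{2\Lambda}]\le e^{-\Lambda}.
\]
By Lemma~\ref{lem:growth}, if phase $J$ ends with a restart, then either $M\ge e^{2\Lambda}$ or one of its rounds is unsafe.

If $\eps^\star=\sqrt{\Lambda/T}$, all rounds of phase $J$ are safe, because $a_t\ge0$ and $\eps^2\le\Lambda/T$. Otherwise $\eps\le\eps^\star=a_t$ in this phase as long as a probe remains. An unsafe round then requires the number $N$ of heads among the $T$ coins to reach $k$, and
\begin{equation}\label{eq:budget}
\Prob[N\ge k]\le2^{-k}\,\E[2^N]=2^{-k}(1+\rho)^T\le e^{-k/4}.
\end{equation}
This is at most $e^{-\Lambda}$, because in this case $k/4=\rho T\ge\eps^\star T\ge\sqrt{\Lambda T}\ge\Lambda$.

Thus $\Prob[\Reg_T>64B]\le2e^{-\Lambda}\le2/T$. The bound in expectation follows from $\Reg_T\le T$.
\end{proof}

\subsection{Prediction with Expert Advice}

We also recover Theorem 3.8 of \citet{DGLR26}. Here $e^{-\Lambda}$ need not be small compared with $1/T$, so we account for the phases after $J$ as well.

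\begin{theorem}\label{thm:experts}
Let $K$ consist of $d\ge2$ points, let $\mu$ be uniform on $K$, and let $\Lambda=\max\{1,\ln d\}$. For every $\delta\in[0,1]$ and arbitrary losses $f_t:K\to[0,1]$, Algorithm~\ref{alg:main} satisfies
\[
\E[\Reg_T]\le O\!\left(\min\left\{\sqrt{T\ln d},\ \frac{T\ln d}{k|1-2\delta|}\right\}\right).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:growth} holds with $S=\{x^\star\}$, and Lemma~\ref{lem:step} is unchanged. As before, assume $\Lambda\le T$ and define $B$, $\eps^\star$ and $J$. All of the phases $J,J+2,J+4,\dots$ have $s(1-2\delta)\ge0$ and $\eps\le\eps^\star$. Let $A$ be the event that one of them contains an unsafe round. If $\eps^\star=\sqrt{\Lambda/T}$ then $A$ is empty, and otherwise \eqref{eq:budget} gives $T\,\Prob[A]\le4T/k\le B$.

Let $n$ be the number of these phases that end with a restart, so that $\Reg_T\le64B\cdot4^n$ by \eqref{eq:phases}. For $i\ge1$, the product of $G_t$ over the safe rounds of the first $i$ of them has mean at most $e^\Lambda$, and is at least $e^{2i\Lambda}$ on the event $\{n\ge i\}\setminus A$. This event therefore has probability at most $e^{1-2i}$. As $e^2>4$,
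\[
\E[\Reg_T]\le B+64B\Big(1+\sum_{i\ge1}4^ie^{1-2i}\Big)=O(B).\qedhere
\]
\end{proof}

\section{Concluding Remarks}

Comparisons with advantage $a$ make the total weight a supermartingale at every rate up to $a$, and a single alternating search finds both a suitable rate and the right sign. These two facts give the bound of \citet{DGLR26}, together with a high-probability version against adaptive adversaries. We have not optimized the constants, and we do not address whether the factor $d\ln T$ can be improved. That factor enters only through the volume estimate in Lemma~\ref{lem:growth}.

\begin{thebibliography}{99}

\bibitem[Baeza-Yates et~al.(1993)]{BCR93}
R.~Baeza-Yates, J.~Culberson, and G.~Rawlins.
Searching in the plane. \emph{Information and Computation}, 106, 1993.

\bibitem[Beck and Newman(1970)]{BN70}
A.~Beck and D.~J. Newman.
Yet more on the linear search problem. \emph{Israel Journal of Mathematics}, 8, 1970.

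\bibitem[Bhaskara et~al.(2023)]{BGIKM23}
A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, and K.~Munagala.
Online learning and bandits with queried hints. In \emph{ITCS}, 2023. arXiv:2211.02703.

\bibitem[Blum and Kalai(1999)]{BK99}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35, 1999.

\bibitem[de~Rooij et~al.(2014)]{dREGK14}
S.~de~Rooij, T.~van Erven, P.~Gr\"unwald, and W.~M. Koolen.
Follow the leader if you can, hedge if you must. \emph{JMLR}, 15, 2014. arXiv:1301.0534.

\bibitem[Di~Gregorio et~al.(2026)]{DGLR26}
S.~Di~Gregorio, A.~Gupta, S.~Leonardi, and M.~Russo.
Online convex optimization with sublinear noisy probes. In \emph{COLT}, PMLR 336:1938--1962, 2026. Theorem numbers refer to arXiv:2606.14640.

\bibitem[Hazan et~al.(2007)]{HAK07}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

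\bibitem[Neu and Zhivotovskiy(2020)]{NZ20}
G.~Neu and N.~Zhivotovskiy.
Fast rates for online prediction with abstention. In \emph{COLT}, 2020. arXiv:2001.10623.

\bibitem[Pacchiano et~al.(2020)]{PDGB20}
A.~Pacchiano, C.~Dann, C.~Gentile, and P.~Bartlett.
Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.

\bibitem[Russo et~al.(2024)]{Russo24}
M.~Russo, A.~Celli, R.~Colini-Baldeschi, F.~Fusco, D.~Haimovich, D.~Karamshuk, S.~Leonardi, and N.~Tax.
Online learning with sublinear best-action queries. In \emph{NeurIPS}, 2024. arXiv:2407.16355.

\bibitem[van Erven et~al.(2011)]{vEGKR11}
T.~van Erven, P.~Gr\"unwald, W.~M. Koolen, and S.~de~Rooij.
Adaptive Hedge. In \emph{NIPS}, 2011. arXiv:1110.6416.

\bibitem[van Erven et~al.(2015)]{vEGMRW15}
T.~van Erven, P.~Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson.
Fast rates in statistical and online learning. \emph{JMLR}, 16, 2015. arXiv:1507.02592.

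\bibitem[Vovk(1998)]{Vovk98}
V.~Vovk.
A game of prediction with expert advice. \emph{Journal of Computer and System Sciences}, 56, 1998.

\end{thebibliography}

\appendix
\section{The Bound for the Original Algorithm}\label{app:original}

This appendix is independent of the proofs of Theorems~\ref{thm:main} and~\ref{thm:experts}. It verifies \eqref{eq:main} for the algorithm of \citet{DGLR26}, against an oblivious adversary as in their statement. The ideas are theirs and those of \citet{dREGK14}; we only arrange them around one lemma.

Their algorithm sets $\Lambda=d\ln T$ and $L_t=\sum_{\tau\le t}f_\tau$, and samples from $p_t\propto e^{-\eta_tL_{t-1}}\mu$, where
\[
\eta_t=\min\left\{\frac12,\sqrt{\frac{\Lambda}{1+V_{t-1}}}\right\},\qquad v_t=\operatorname{Var}_{p_t}(f_t),\qquad V_t=\sum_{\tau\le t}v_\tau.
\]
On a uniformly random set $Q$ of $k$ rounds it probes two independent samples, and AdaHedge, run on these rounds, chooses between following and inverting the answer. On the other rounds it plays one sample.

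Consider any prior $\pi$, losses $\ell_1,\dots,\ell_n$ in $[0,1]$ with partial sums $H_t$, and rates $\lambda_1\ge\dots\ge\lambda_n>0$. Let $m_t$ and $\sigma_t^2$ be the mean and variance of $\ell_t$ under $q_t\propto e^{-\lambda_tH_{t-1}}\pi$, and put
\[
\Phi_t(\lambda)=-\frac1\lambda\ln\int e^{-\lambda H_t}\,d\pi,\qquad c_t=m_t-\Phi_t(\lambda_t)+\Phi_{t-1}(\lambda_t),\qquad C_t=\sum_{\tau\le t}c_\tau.
\]
AdaHedge on two actions is the case where $\pi$ is uniform and $\lambda_t=\ln2/C_{t-1}$, an infinite rate being understood as a limit.

\begin{lemma}\label{lem:ew}
We have $\sum_{t=1}^n m_t\le\Phi_n(\lambda_n)+C_n$ and $0\le c_t\le1$. If $\lambda_t\le1$, then $c_t\le\lambda_t\sigma_t^2$.
\end{lemma}
\begin{proof}
Each $\Phi_t$ is nonincreasing by the power mean inequality. So $\Phi_{t-1}(\lambda_t)\ge\Phi_{t-1}(\lambda_{t-1})$, and the first claim telescopes from $\Phi_0=0$. For the others, write $c_t=\lambda_t^{-1}\ln\E_{q_t}[e^{\lambda_t(m_t-\ell_t)}]$ and apply, respectively, Jensen's inequality, $m_t-\ell_t\le1$, and $e^z\le1+z+z^2$ for $z\le1$.
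\end{proof}

\begin{theorem}[\citealp{DGLR26}]
For every $\delta\in[0,1]$ and every fixed sequence of convex losses $f_t:K\to[0,1]$, the algorithm above satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}
Fix $x^\star\in K$ and apply Lemma~\ref{lem:ew} on $K$. Restricting the integral to $(1-\frac1T)x^\star+\frac1TK$, which has measure $e^{-\Lambda}$, gives $\Phi_T(\eta_T)\le L_T(x^\star)+1+\Lambda/\eta_T$ by convexity. Since $V_t\le1+V_{t-1}$, we also have $\eta_tv_t\le2\sqrt\Lambda(\sqrt{V_t}-\sqrt{V_{t-1}})$. Hence
\[
\sum_{t=1}^T\E_{p_t}[f_t]-L_T(x^\star)\le1+2\Lambda+\sqrt{\Lambda(1+V_T)}+2\sqrt{\Lambda V_T}.
\]

In a probed round let $D_t$ be the difference between the losses of the two samples, so that $\E[D_t^2]=2v_t$. The right action, which is to follow if $\delta\le1/2$ and to invert otherwise, has expected loss $\E_{p_t}[f_t]-\frac12|1-2\delta|\,\E|D_t|\le\E_{p_t}[f_t]-|1-2\delta|v_t$.

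Now apply Lemma~\ref{lem:ew} to AdaHedge. As $\Phi_n(\lambda_n)\le\min H_n+C_{n-1}$, its regret is at most $2C_n$. We have $C_{t-1}c_t\le\sigma_t^2$ if $C_{t-1}\ge\ln2$, and $C_{t-1}c_t\le c_t$ otherwise. Therefore
\[
C_n^2=\sum_t\left(2C_{t-1}c_t+c_t^2\right)\le2\sum_t\sigma_t^2+3C_n.
\]
Its variance in a probed round is at most $D_t^2/4$, so $\E[C_n]\le\sqrt{V_T}+3$ by Jensen's inequality.

The $p_t$ are deterministic and $\Prob[t\in Q]=k/T$. With $a=k|1-2\delta|/T\le1$, the three estimates add up to
\[
\E[\Reg_T]\le c\left(\Lambda+\sqrt{\Lambda V_T}\right)-aV_T
\]
for an absolute constant $c$. The right side is at most $c\Lambda+c^2\Lambda/(4a)=O(\Lambda/a)$. It is also $O(\sqrt{\Lambda T})$ when $\Lambda\le T$, because $V_T\le T$. When $\Lambda>T$, the regret is at most $T\le\sqrt{\Lambda T}$.
\end{proof}

\end{document}
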